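# Log-determinant repulsion is diffusion: convergence and generalization of finite ensembles in particle variational inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle variational inference (PVI) trains an ensemble of models under a repulsion force. One family of such forces comes from the log-determinant of a kernel Gram matrix, built from the parameters, outputs or losses of the models. This force couples all models at once, and it has not been known which distribution the trained ensemble represents. We answer this question on compact parameter manifolds. First, we prove a second-order inequality that bounds the nonlinear part of the force by the Jensen gap of the log-determinant, uniformly in the bandwidth. Second, we show that averaging a Matérn kernel over bandwidths turns the repulsion into a diffusion. Noise-free gradient descent with $N$ models in dimension $d$ then follows the law of Langevin dynamics for all time, with Wasserstein error $N^{-1/(d+4)}$ up to logarithms and with no convexity assumption. Parameter repulsion recovers the Bayesian posterior, and loss repulsion recovers the posterior multiplied by the empirical Jeffreys factor. Finally, we derive a PAC-Bayesian bound for finite ensembles in which the log-determinant replaces the entropy in the Kullback–Leibler term, and show that gradient descent minimizes it globally up to a vanishing error. With a single bandwidth, the same update can converge to a wrong distribution.

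## 1 Introduction

Bayesian model averaging predicts with the mean of the likelihood under the posterior. PVI replaces the posterior by $N$ models that are optimized together and repel each other [2, 3, 4]. The basic theoretical question is what this repulsion achieves for a finite ensemble, and how it affects generalization.

Futami et al. [1] approached the question through a second-order Jensen inequality. They observed that two methods, regularization by a determinantal point process (DPP) [5] and a form of the GFSF update, both come from the log-determinant of a Gram matrix, and they related this quantity to a PAC-Bayesian bound. Their analysis leaves several points open. It does not say where the algorithm goes. It concerns repulsion between losses, and they ask how this relates to repulsion between parameters or outputs. Also, the Kullback–Leibler (KL) divergence from a finite ensemble to a continuous prior is infinite, so their bound, like that of Masegosa [7], uses a prior on finite-precision numbers.

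Finite-particle theory has since advanced for Stein variational gradient descent (SVGD) [8, 9, 10, 11] and for blob methods [12, 13, 14]. We know of no convergence result for determinantal repulsion. Its force involves the inverse of the whole Gram matrix. Its objective is also nonconvex in the particles, so describing the global optimum would not describe what gradient descent finds.

We analyze the dynamics directly. Our contributions are the following.

1. We prove a second-order inequality for the log-determinant (Theorem 2), which makes the many-body dynamics stable at every bandwidth.
2. We give an explicit kernel for which the ensemble follows the Fokker–Planck equation uniformly in time, with error $N^{-1/(d+4)}$ up to logarithms (Theorem 4). No set of $N$ points has error of smaller order than $N^{-1/d}$. This identifies the limits of parameter, model and loss repulsion (Corollary 1). We also show that the conclusion fails with a single bandwidth (Theorem 6).
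3. We prove a PAC-Bayesian bound for deterministic ensembles with a continuous prior. Gradient descent drives it to the optimal value of the classical bound (Theorem 5).

## 2 Background

This section fixes the algorithm, the assumptions and the PAC-Bayesian notation.

### 2.1 Particle variational inference with determinantal repulsion

Data $\mathcal D=(x_1,\dots,x_D)$ are drawn independently from $\nu$. The model is $p(x|\theta)$ with $\theta\in\Theta$, and the prior is $\pi$. Let $U$ be a potential, typically $U=-\ln p(\mathcal D|\theta)\pi(\theta)$. For particles $\theta_1,\dots,\theta_N$ with Gram matrix $K=(K(\theta_i,\theta_j))_{i,j}$, consider

$$\mathcal E=\frac1N\sum_{i=1}^N U(\theta_i)-\frac{\gamma\epsilon}{N}\ln\det\Big(I+\frac K\epsilon\Big),\qquad \gamma,\epsilon>0. \tag{1}$$

The update direction is

$$v_i=-N\nabla_{\theta_i}\mathcal E=-\nabla U(\theta_i)+2\gamma\epsilon\sum_{j=1}^N\big((K+\epsilon I)^{-1}\big)_{ij}\nabla_1K(\theta_i,\theta_j), \tag{2}$$

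where $\nabla_1$ acts on the first argument. We study the flow $\dot\theta_i=v_i$ and gradient descent with step size $\eta$.

Eq. (1) is the DPP objective with a regularized Gram matrix. Eq. (2) has the form that [1, Eq. (23)] associates with GFSF, taken with the repulsive sign. The original GFSF update of [3] combines the same matrices differently, and we do not study it.

### 2.2 Parameter, model and loss repulsion

Throughout, $\Theta$ is a compact connected smooth Riemannian manifold of dimension $d$ without boundary, such as a torus or a sphere, and $U$ is smooth. We identify densities on $\Theta$ with measures.

The kernel compares models through a map $\Phi:\Theta\to\mathbb R^m$. This is the inclusion map for *parameter repulsion*, the vector of outputs $(f(x_a;\theta))_{a\le D}$ for *model repulsion*, and the vector $(\ln p(x_a|\theta))_{a\le D}$ for *loss repulsion*. We assume that $\Phi$ is a smooth embedding and write

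$$J(\theta)=\sqrt{\det\big(\mathrm d\Phi(\theta)^\top \mathrm d\Phi(\theta)\big)}.$$

Fix $\alpha>1$ with $\alpha\ge d/2$. The Matérn kernel of smoothness $\alpha$ is

$$\kappa(z)=c_m\int_{\mathbb R^m}e^{i\omega\cdot z}(1+|\omega|^2)^{-\alpha-m/2}\,d\omega,\qquad \kappa(0)=1.$$

It is $C^2$ and decays exponentially. As a function of $|z|$ it does not depend on $m$. We use mixtures over bandwidths:

$$K(\theta,\theta')=k\big(\Phi(\theta)-\Phi(\theta')\big),\qquad k(z)=\int\kappa(z/h)\,\lambda(dh). \tag{3}$$

Here $\lambda$ is a finite positive measure with compact support in $(0,h_+]$, where $h_+\le1$. Its total mass is $\Lambda=k(0)$.

Constants $C$ may depend on $\Theta,\Phi,U,\alpha,\gamma$, the model, the prior and the initial density. They never depend on $N$, $\epsilon$, $\lambda$ or time. Statements involving $N$ are for all sufficiently large $N$. We write $W_1$ for the Wasserstein distance.

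### 2.3 PAC-Bayesian theory

Define $\mathrm{CE}(q)=-\mathbb E_\nu\ln\mathbb E_qp(x|\theta)$, $L(\theta)=-\mathbb E_\nu\ln p(x|\theta)$ and $\hat L(\theta)=-D^{-1}\sum_a\ln p(x_a|\theta)$. For $c>0$, let $\Psi=\ln\mathbb E_\pi\mathbb E_{\mathcal D}\,e^{cD(L-\hat L)}$.

**Theorem 1** ([6]). *With probability at least $1-\xi$ over $\mathcal D$, every distribution $q$ satisfies*

$$\mathrm{CE}(q)\le\mathbb E_qL\le\mathbb E_q\hat L+\frac{\mathrm{KL}(q,\pi)+\ln\xi^{-1}+\Psi}{cD}. \tag{4}$$

The right-hand side is minimized by $q\propto\pi e^{-cD\hat L}$. When $\pi$ has a density, it is infinite for every finite ensemble.

## 3 Method

We first establish two properties of the log-determinant. We then derive convergence and generalization from them.

### 3.1 A second-order inequality for the log-determinant

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. Put $k_\theta=K(\cdot,\theta)$ and $n=N/\epsilon$. For a finite positive measure $\mu$ on $\Theta$, define

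$$C_\mu=n\int k_\theta\otimes k_\theta\,d\mu,\qquad S(\mu)=-\frac1n\ln\det(I+C_\mu),\qquad G_\mu(\theta)=\langle k_\theta,(I+C_\mu)^{-1}k_\theta\rangle .$$

The operator $C_\mu$ is trace class, and the first variation of $S$ is $-G_\mu$. For $\mu=\frac1N\sum_i\delta_{\theta_i}$, Eqs. (1) and (2) become

$$\mathcal E(\mu)=\int U\,d\mu+\gamma S(\mu),\qquad v_i=-\nabla U(\theta_i)+\gamma\nabla G_\mu(\theta_i).$$

We use the first formula to define $\mathcal E$ for all $\mu$.

Given a second measure $\rho$, let $M=I+C_\rho$ and $X=M^{-1/2}(C_\mu-C_\rho)M^{-1/2}$. The first-order Taylor remainder of $S$ is

$$B(\mu|\rho):=S(\mu)-S(\rho)+\int G_\rho\,d(\mu-\rho)=\frac1n\operatorname{tr}\big[X-\ln(I+X)\big]\ge0. \tag{5}$$

If $\mu$ is random with mean $\rho$, then $\mathbb EB(\mu|\rho)$ is the Jensen gap of $S$.

For a vector field $u$, let $P_u(\mu)=-\int u\cdot\nabla G_\mu\,d\mu$. This is the rate at which $S$ changes when $\mu$ is transported by $u$. Its Taylor remainder is

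$$P_u(\mu|\rho):=P_u(\mu)-P_u(\rho)-\frac{d}{dt}\Big|_{t=0^+}P_u\big(\rho+t(\mu-\rho)\big).$$

**Theorem 2.** *There are an integer $r$ and a constant $C$, depending only on $\Theta,\Phi,\alpha$, such that for all $\lambda$ and $n$, all finite positive measures $\mu,\rho$ and all smooth $u$,*

$$|P_u(\mu|\rho)|\le C\,\|u\|_{C^r}\,B(\mu|\rho). \tag{6}$$

*Proof sketch.* We write $P_u(\mu)$ as a bounded linear functional of $I-(I+C_\mu)^{-1}$. The Taylor remainder of the operator inverse is positive, and its trace is at most $2nB(\mu|\rho)$. See Appendix A.2. □

**Remark 1.** The constant does not deteriorate as the bandwidths shrink, although the kernel's derivatives blow up. No separation between particles is required.

### 3.2 A kernel for which the repulsion is an entropy

The spectral density of $k$ in dimension $d$ is $w_d(\omega)=c_d\int h^d(1+h^2|\omega|^2)^{-\alpha-d/2}\lambda(dh)$. Define

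$$g(y)=\int_{\mathbb R^d}\frac{w_d(\omega)}{1+(2\pi)^d\,n\,y\,w_d(\omega)}\,d\omega,\qquad y>0.$$

We call the following choice the *multiscale tuning*:

$$\gamma=d,\qquad \epsilon=N^{2/(d+4)},\qquad \lambda(dh)=\frac{dh}{h}\ \text{ on }\ \big[N^{-1/d},\,N^{-1/(d+4)}\big]. \tag{7}$$

The bandwidths range from the typical particle spacing to the usual bandwidth of kernel density estimation.

**Theorem 3.** *Let $\rho$ be a positive function, not necessarily normalized, with $\|\ln\rho\|_{C^2}\le b$.*

*(a) If $h_+$ is small enough, $\Lambda\ge1$ and $\max(n,\Lambda)\le h_+^{-d-2}$, then*

$$\|G_\rho-g(\rho/J)\|_\infty\le C_b\,\Lambda\,h_+^2\ln^2(1/h_+).$$

*(b) Under the multiscale tuning, with $a_N=\gamma g(1)$,*

$$\|\gamma G_\rho+\ln(\rho/J)-a_N\|_\infty\le C_b\,N^{-2/(d+4)}\ln^3N.$$

*Proof sketch.* The number $G_\rho(\theta)$ is the value of a ridge regression problem whose solution decays exponentially away from $\theta$. We localize the problem, flatten the manifold, and solve the flat problem by Fourier transform. The measure $dh/h$ gives $w_d\approx\mathrm{const}\cdot|\omega|^{-d}$, for which $g$ is logarithmic. See Appendix A.3. □

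### 3.3 Convergence of the ensemble

We can now state the main result.

**Theorem 4.** *Use the multiscale tuning. Draw the initial particles independently from a smooth positive density $\rho_0$, and let $\mu_t$ be their empirical distribution under the flow $\dot\theta_i=v_i$. Let $\rho_t$ solve*

$$\partial_t\rho=\Delta\rho+\operatorname{div}\big(\rho\,\nabla(U-\ln J)\big), \tag{8}$$

*whose stationary density is $q\propto Je^{-U}$. Then*

$$\mathbb E\sup_{t\ge0}W_1(\mu_t,\rho_t)^2\le C\,N^{-2/(d+4)}\ln^5N. \tag{9}$$

*Moreover, there is a constant $C_1$ such that, with $t_*=C_1\ln N$,*

$$\mathbb E\sup_{t\ge t_*}\big[W_1(\mu_t,q)^2+B(\mu_t|q)\big]\le C\,N^{-2/(d+4)}\ln^5N. \tag{10}$$

*There is also a constant $C_2$ such that the same bounds hold for gradient descent along geodesics with any step size $\eta\le N^{-C_2}$.*

*Proof sketch.* Theorems 2 and 3 give a Grönwall inequality for $B(\mu_t|\rho_t)$ whose growth coefficient is integrable in time. At time $t_*$ the ensemble is therefore almost a global minimizer of $\mathcal E$. It remains one afterwards, because $\mathcal E$ decreases. See Appendices A.4 and A.5. □

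**Remark 2.** Balls of radius $c'N^{-1/d}$ around any $N$ points carry at most half the mass of $q$ when $c'$ is small. Hence every ensemble has $W_1$ error at least $c'N^{-1/d}/2$. The exponent in Theorem 4 is within a factor $d/(d+4)$ of this limit.

**Corollary 1.** *Let $U=-\ln p(\mathcal D|\theta)\pi(\theta)$. Then Eq. (10) holds with $q(\theta)\propto p(\theta|\mathcal D)J(\theta)$, where $J$ is given in Table 1. If $U$ is replaced by $U+\ln J$, it holds with $q=p(\theta|\mathcal D)$ for all three repulsions.*

Table 1: The factor by which each repulsion multiplies the prior.

| Repulsion | $J(\theta)^2$ | Meaning of $J$ |
|---|---|---|
| Parameter (induced metric) | $1$ | No change |
| Model | $\det\sum_a\partial_\theta f(x_a;\theta)^\top\partial_\theta f(x_a;\theta)$ | Gauss–Newton volume |
| Loss | $\det\sum_a\nabla\ln p(x_a\vert\theta)\,\nabla\ln p(x_a\vert\theta)^\top$ | Empirical Jeffreys factor |

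In our setting, this answers the question in [1, Section 4.1] about the gap between the three repulsions. In the limit they differ by an explicit change of prior.

### 3.4 A generalization error bound for finite ensembles

For a probability measure $\mu$, define

$$\mathrm{KL}_N(\mu)=\gamma\big[S(\mu)-S(\pi)\big]-\int\ln\frac\pi J\,d(\mu-\pi).$$

For an ensemble, this equals

$$-\frac{\gamma\epsilon}N\ln\det\Big(I+\frac K\epsilon\Big)-\frac1N\sum_i\ln\frac{\pi(\theta_i)}{J(\theta_i)}$$

plus a constant that does not depend on the particles.

**Theorem 5.** *Use the multiscale tuning. Assume that $\ln\pi$ and each $\ln p(x|\cdot)$ are smooth, with $\sup_x\|\ln p(x|\cdot)\|_{C^2}<\infty$. Here constants may also depend on $c$ and $D$.*

*(a) With probability at least $1-\xi$ over $\mathcal D$, every ensemble $\mu$ of size $N$ satisfies*

$$\mathrm{CE}(\mu)\le\mathcal R_N(\mu):=\mathbb E_\mu\hat L+\frac{\mathrm{KL}_N(\mu)+\ln\xi^{-1}+\Psi+CN^{-2/(d+4)}\ln^3N}{cD}. \tag{11}$$

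*(b) Let $U=cD\hat L-\ln(\pi/J)$, so that $cD\,\mathcal R_N-\mathcal E$ is constant. Let $\mathcal R^*$ be the minimum over all $q$ of the right-hand side of Eq. (4). For every $\mathcal D$, the ensemble of Theorem 4 satisfies*

$$\mathbb E\sup_{t\ge t_*}\big|\mathcal R_N(\mu_t)-\mathcal R^*\big|\le C\,N^{-2/(d+4)}\ln^5N.$$

*Proof sketch.* Eq. (5) and Theorem 3 show that $\mathrm{KL}_N$ satisfies the Donsker–Varadhan inequality for $C^2$ functions up to a small error. The slack in that inequality is $\gamma B$. See Appendix A.6. □

**Remark 3.** In [1, 7], diversity enters the bound by tightening the step $\mathrm{CE}(q)\le\mathbb E_qL$. In Eq. (11) it supplies the complexity term, so that dispersed particles are charged like a continuous distribution.

### 3.5 A single bandwidth gives a different limit

Existing methods choose one bandwidth, often by the median trick. In the regime of Theorem 4, where each particle interacts with many neighbors, this changes the limit.

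**Theorem 6.** *Let $U$ be nonconstant and $q\propto Je^{-U}$. Fix $\gamma,\epsilon_0>0$. Take $\lambda=\delta_h$ and $\epsilon=\epsilon_0Nh^d$, where $h=h_N\to0$ and $Nh^d/\ln(1/h)\to\infty$. Start the flow from independent samples of $q$ itself. Then there are $t_0,c_0>0$ such that*

$$\mathbb P\Big(\inf_{t\ge t_0}W_1(\mu_t,q)\ge c_0\Big)\to1.$$

*Proof sketch.* The same argument shows that the ensemble follows a nonlinear diffusion, for which $q$ is not stationary. See Appendix A.7. □

**Remark 4.** The scaling $h\asymp(\ln N)^{-1/2}$ of the median trick satisfies the conditions on $h$.

## 4 Discussion and related work

### 4.1 Theoretical analysis of PVI

For SVGD, Shi and Mackey [8] and Banerjee et al. [9] proved finite-particle rates, mainly in kernel Stein discrepancy. He et al. [10] treated time averages of regularized SVGD, and Balasubramanian et al. [11] studied propagation of chaos uniformly in time. The blob method [12] smooths the entropy with a kernel. Related deterministic schemes approximate linear diffusion when $N$ grows fast enough relative to the inverse bandwidth [13, 14]. D'Angelo and Fortuin [15] motivated repulsive ensembles through the infinite-ensemble gradient flow, and Wild et al. [16] analyzed ensembles with injected noise. None of these works treats the determinantal force (2).

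Optimal configurations have been studied for polynomial determinants [17], kernel determinants [18] and short-range energies [19]. Theorem 4 instead concerns the configurations that gradient descent reaches.

### 4.2 Origins of the techniques

Comparing particles with a smooth solution through an energy remainder is the modulated energy method. See Oelschläger [20] and Serfaty [21] for pair interactions, and Giesselmann et al. [22] for its formulation through a relative stress. Lemma 1 below is a simple Matérn version of the commutator estimates in [21, 23]. The new step is Theorem 2, which passes from a quadratic energy to the log-determinant.

The function $G_\rho$ is a ridge leverage score. Pauwels et al. [24] found its leading-order dependence on the density for a fixed kernel in Euclidean space. Theorem 3(a) is a quantitative version on submanifolds that is uniform over bandwidth mixtures. Its localization step uses the idea of Combes and Thomas [25]. Bach [26] approximated the Shannon entropy by a different spectral function of the covariance operator.

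### 4.3 Limitations

We do not treat noncompact parameter spaces. The embedding assumption excludes model and loss repulsion for networks with parameter symmetries. The constants depend on the dimension and the data, including the mixing time of Eq. (8), so the bounds do not explain very small ensembles in very high dimension. Lemma 1 uses the polynomial spectral decay of Matérn kernels and does not cover the Gaussian kernel. We report no experiments.

## 5 Conclusion

With a kernel averaged over bandwidths, determinantal repulsion acts on a finite ensemble as diffusion acts on a density. The ensemble converges to the posterior, up to a known volume factor, and minimizes a PAC-Bayesian bound. A natural next step is to allow a non-injective $\Phi$, where the rate might depend on the dimension of the image rather than on the number of parameters.

## A Proofs of Section 3

Put $s=\alpha+m/2$ and $w(\omega)=c_m\int h^m(1+h^2|\omega|^2)^{-s}\lambda(dh)$. For a compactly supported complex measure $\sigma$ on $\mathbb R^m$, let

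$$\|\sigma\|^2=\iint k(x-y)\,\sigma(dx)\,\bar\sigma(dy)=\int|\hat\sigma(\omega)|^2\,w(\omega)\,d\omega .$$

In Appendices A.1–A.4, $x$ and $y$ denote points of Euclidean space. We identify $\Theta$ with $\Sigma=\Phi(\Theta)$ when convenient.

### A.1 Transport of the kernel

For a real vector field $\zeta(x)=\int e^{i\beta\cdot x}\hat\zeta(d\beta)$ on $\mathbb R^m$, define

$$[\zeta]=\int|\beta|\,(1+h_+|\beta|)^{2s}\,|\hat\zeta|(d\beta).$$

**Lemma 1.** *For $j=1,2$ and real $\sigma$,*

$$\Big|\iint\nabla^jk(x-y)\big[\zeta(x)-\zeta(y)\big]^{\otimes j}\,\sigma(dx)\,\sigma(dy)\Big|\le C_{m,\alpha}\,[\zeta]^j\,\|\sigma\|^2 .$$

*Proof.* We have

$$\zeta(x)-\zeta(y)=\int\!\!\int_0^1 i\beta\cdot(x-y)\,e^{it\beta\cdot x}\,e^{i(1-t)\beta\cdot y}\,dt\,\hat\zeta(d\beta).$$

Insert this $j$ times. The integrand becomes a superposition of kernels $e^{ia\cdot x}\chi(x-y)e^{ia'\cdot y}$, with weights at most $\prod_{l\le j}|\beta_l|\,|\hat\zeta|(d\beta_l)$. Here $|a|,|a'|\le\sum_l|\beta_l|$, and $\chi(z)=z^{\mathbf i}\partial^{\mathbf j}k(z)$ for multi-indices with $|\mathbf i|=|\mathbf j|=j$.

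The spectral density of $\chi$ has modulus $|\partial^{\mathbf i}(\omega^{\mathbf j}w)|\le Cw$, because

$$|\omega|^l\,\big|\nabla^l(1+h^2|\omega|^2)^{-s}\big|\le C\,(1+h^2|\omega|^2)^{-s}\qquad(l\le2)$$

uniformly in $h$. By Cauchy–Schwarz, each kernel contributes at most $C\|e^{ia\cdot x}\sigma\|\,\|e^{-ia'\cdot x}\sigma\|$.

The triangle inequality gives $w(\omega+a)\le(1+h_+|a|)^{2s}w(\omega)$, so $\|e^{ia\cdot x}\sigma\|\le(1+h_+|a|)^s\|\sigma\|$. Finally, $1+h_+\sum_l|\beta_l|\le\prod_l(1+h_+|\beta_l|)$. □

Let $T_t$ be the flow of $\zeta$, and put $f(t)=\|(T_t)_\#\sigma\|^2$. Differentiating and applying Lemma 1 to $(T_t)_\#\sigma$ gives

$$|f'|\le C[\zeta]\,f,\qquad |f''|\le C\big([\zeta]^2+[(\zeta\cdot\nabla)\zeta]\big)f. \tag{12}$$

Using a fixed tubular neighborhood, we can extend a smooth field $\mathrm d\Phi(u)$ on $\Sigma$ to a compactly supported field $\zeta$. Since $h_+\le1$, this extension satisfies $[\zeta]\le C\|u\|_{C^r}$ for any fixed integer $r>2s+m+1$.

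### A.2 Proof of Theorem 2

Write $k'_\theta=u(\theta)\cdot\nabla_\theta k_\theta\in\mathcal H$. This derivative exists because $K$ is $C^2$. The span of the $k_\theta$ is dense in $\mathcal H$. Lemma 1 with $j=1$ therefore yields a bounded self-adjoint operator $A$ with

$$\langle k_\theta,Ak_{\theta'}\rangle=\langle k'_\theta,k_{\theta'}\rangle+\langle k_\theta,k'_{\theta'}\rangle,\qquad\|A\|\le C\|u\|_{C^r}.$$

This operator does not depend on $\mu$.

Define Hilbert–Schmidt operators $F,F':L^2(n\mu)\to\mathcal H$ by $Ff=n\int fk_\theta\,d\mu$ and $F'f=n\int fk'_\theta\,d\mu$. Then $C_\mu=FF^*$ and $F'^*F+F^*F'=F^*AF$. Hence

$$\begin{aligned}-nP_u(\mu)&=2\operatorname{tr}\big[F'^*(I+FF^*)^{-1}F\big]=2\operatorname{tr}\big[F'^*F(I+F^*F)^{-1}\big]\\&=\operatorname{tr}\big[F^*AF(I+F^*F)^{-1}\big]=\operatorname{tr}\big[A\big(I-(I+C_\mu)^{-1}\big)\big].\end{aligned}$$

It follows that $nP_u(\mu|\rho)=\operatorname{tr}(AR)$, where

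$$R=(I+C_\mu)^{-1}-M^{-1}+M^{-1}(C_\mu-C_\rho)M^{-1}=M^{-1/2}X^2(I+X)^{-1}M^{-1/2}\succeq0.$$

Let $(e_j)$ be an orthonormal eigenbasis of $X$, with eigenvalues $x_j>-1$. We have $M^{-1}\preceq I$, and also $M^{-1}\preceq M^{-1/2}(I+C_\mu)M^{-1/2}=I+X$. Therefore

$$\operatorname{tr}R=\sum_j\frac{x_j^2\,\langle e_j,M^{-1}e_j\rangle}{1+x_j}\le\sum_j\frac{x_j^2}{\max(1,1+x_j)}\le2\sum_j\big(x_j-\ln(1+x_j)\big).$$

The last step uses $x-\ln(1+x)=\int_0^x\frac{t}{1+t}\,dt$. Thus $|P_u(\mu|\rho)|\le\|A\|\operatorname{tr}R/n\le2\|A\|B(\mu|\rho)$. □

### A.3 Proof of Theorem 3

**Part (a).** Fix $\theta$. Choose coordinates so that $\Phi(\theta)=0$ and the tangent plane of $\Sigma$ there is $\mathbb R^d\times\{0\}$. Let $\Omega$ be a compact piece of $\Sigma$ or of this plane, with its surface measure, and let $V>0$ be a weight on it. Define

$$\mathsf G(\Omega,V)=\min_{\psi\in L^2(\Omega)}\Big\{\|\delta_0-\psi\|^2+\int_\Omega\frac{\psi^2}V\Big\}. \tag{13}$$

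Taking $\psi=0$ shows that $\mathsf G\le\Lambda$. Substituting $\psi=Vf$ in the ridge identity

$$\min_f\big\{\|k_\theta-Ff\|^2+\|f\|^2\big\}=\langle k_\theta,(I+FF^*)^{-1}k_\theta\rangle$$

gives $G_\rho(\theta)=\mathsf G(\Sigma,V)$ with $V=n\rho/J$. Put $V_0=V(0)$.

We use three properties of $\mathsf G$. It is convex in $V$, by the ridge identity and the operator convexity of the inverse. It is concave in $1/V$, by Eq. (13). Multiplying $V$ by a function with values in $[1/t,t]$ changes $\mathsf G$ by a factor in $[1/t,t]$.

Let $\mathbb B_R$ be the ball of radius $R$ in the tangent plane. Compactly supported functions are dense in $L^2(\mathbb R^d)$ and $w_d$ is bounded. Minimizing pointwise in frequency therefore gives

$$\lim_{R\to\infty}\mathsf G(\mathbb B_R,V_0)=\min_{\hat\psi}\int\Big(|1-\hat\psi|^2w_d+\frac{|\hat\psi|^2}{(2\pi)^dV_0}\Big)d\omega=g\big(\rho(\theta)/J(\theta)\big). \tag{14}$$

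*Step 1: localization.* Consider either $(\Sigma,V)$ or $(\mathbb B_R,V_0)$. Let $\psi$ be the minimizer and $\sigma=\delta_0-\psi$. The optimality condition is $k*\sigma=\psi/V$ on $\Omega$, and it implies $\mathsf G=(k*\sigma)(0)$. For $a\in\mathbb R^m$, put $\sigma_a=e^{a\cdot y}\sigma$. Then

$$\mathsf G-\int e^{2a\cdot y}\frac{\psi^2}V=\int e^{2a\cdot y}(k*\sigma)\,d\sigma=\iint\cosh\big(a\cdot(y-y')\big)k(y-y')\,\sigma_a(dy)\,\sigma_a(dy').$$

Let $|a|\le c_1/h_+$, where $c_1\le1/2$ is small. The kernel on the right has spectral density $\operatorname{Re}w(\omega+ia)$. For $h\le h_+$, the number $1+h^2(\omega+ia)\cdot(\omega+ia)$ has real part at least $\frac34(1+h^2|\omega|^2)$. Its imaginary part has modulus at most $c_1(1+h^2|\omega|^2)$. Its power $-s$ therefore has positive real part once $4c_1/3<\pi/(2s)$.

Thus the double integral is nonnegative, and $\int e^{2a\cdot y}\psi^2/V\le\Lambda$. Sum this over the $2m$ vectors $a=\pm(c_1/h_+)e_l$. With $c_2=c_1/\sqrt m$, we obtain

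$$\int e^{2c_2|y|/h_+}\frac{\psi^2}{V}\le2m\Lambda.$$

Set $\ell=C_0h_+\ln(1/h_+)$ with $C_0=2(d+4)/c_2$. Since $V\le Cn$, Cauchy–Schwarz gives, uniformly in $R$,

$$\int_{|y|>\ell}|\psi|\le C(\Lambda n)^{1/2}e^{-c_2\ell/(2h_+)}\le Ch_+^2 .$$

Deleting this part of $\psi$ changes $\|\sigma\|\le\Lambda^{1/2}$ by at most $C\Lambda^{1/2}h_+^2$, and it decreases the second term of Eq. (13). Hence restricting $\Omega$ to any subset containing $\Omega\cap\{|y|\le\ell\}$ changes $\mathsf G$ by $O(\Lambda h_+^2)$.

*Step 2: flattening.* For small $\ell$, the set $\Sigma\cap\{|y|\le\ell\}$ lies in a graph $\Omega_\ell=\{(y,H(y)):y\in\mathbb B_\ell\}\subset\Sigma$, with $H(0)=0$ and $\nabla H(0)=0$. Cut $H$ off smoothly between radii $\ell$ and $2\ell$. The result has the form $\ell^2\tilde H(y/\ell)$, where $\tilde H$ has fixed compact support and derivatives of each order bounded uniformly in $\theta$ and $\ell$.

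The field $\zeta(y,z)=(0,\ell^2\tilde H(y/\ell))$ satisfies $[\zeta]\le C\ell$, because $h_+\le\ell$. It also satisfies $(\zeta\cdot\nabla)\zeta=0$. Its time-one flow fixes $0$ and maps $\mathbb B_\ell$ onto $\Omega_\ell$.

If $\sigma$ is supported in $\mathbb B_\ell$, the function $f$ in Eq. (12) is even, because $k$ is radial. So $f'(0)=0$, and Eq. (12) gives $f(1)=(1+O(\ell^2))f(0)$. The area element of the graph is also $1+O(\ell^2)$. With $\tilde V(y)=V(y,H(y))$, we conclude that

$$\mathsf G(\Omega_\ell,V)=(1+O(\ell^2))\,\mathsf G(\mathbb B_\ell,\tilde V).$$

*Step 3: freezing the weight.* The weights $\tilde V(y)$ and $\tilde V(-y)$ give the same value of $\mathsf G(\mathbb B_\ell,\cdot)$. By convexity, this value is at least the value for their arithmetic mean. By concavity in $1/V$, it is at most the value for their harmonic mean. Both means equal $V_0(1+O(\ell^2))$, since the first-order terms cancel. Hence

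$$\mathsf G(\mathbb B_\ell,\tilde V)=(1+O(\ell^2))\,\mathsf G(\mathbb B_\ell,V_0).$$

The three steps and Eq. (14) give a total error of $O(\Lambda\ell^2)$, which proves (a).

**Part (b).** Under Eq. (7) we have $h_+^2=1/\epsilon$, $n=h_+^{-d-2}$ and $\Lambda\asymp\ln N$. The error in (a) is then $O(\epsilon^{-1}\ln^3N)$. It remains to compute $g$.

The bandwidth interval is $n^{-1/d}[\epsilon^{-1/d},\epsilon^{1/d}]$. Rescaling $\omega$ by $n^{1/d}$ and writing $y'=(2\pi)^dy$ gives

$$g(y)=\int\frac{W}{1+y'W}\,d\omega,\qquad W(\omega)=c_d\int_{\epsilon^{-1/d}}^{\epsilon^{1/d}}h^d(1+h^2|\omega|^2)^{-\alpha-d/2}\,\frac{dh}h .$$

Let $Z$ have density $c_d(1+|z|^2)^{-\alpha-d/2}$ on $\mathbb R^d$, and put $t=|\mathbb S^{d-1}|\,|\omega|^d$. In polar coordinates,

$$W=\frac{1-e(t)}{t},\qquad e(t)=\mathbb P\big(|Z|<\epsilon^{-1/d}|\omega|\big)+\mathbb P\big(|Z|>\epsilon^{1/d}|\omega|\big).$$

Since $2\alpha\ge d$, we have $0\le e(t)\le\min\{1,C(t+t^{-1})/\epsilon\}$. Differentiating $g$ and changing variables gives

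$$-y\,g'(y)=\frac1{d\,y'}\int_0^\infty\Big(\frac{y'W}{1+y'W}\Big)^2dt .$$

If $W$ were $1/t$, the integral would equal $y'$. Replacing $1/t$ by $(1-e)/t$ multiplies the integrand by a factor in $[(1-e)^2,1]$. So, uniformly for $y$ in compact subsets of $(0,\infty)$,

$$\big|\gamma\,y\,g'(y)+1\big|\le C\int_0^\infty\frac{e(t)}{(1+t)^2}\,dt\le C\,\frac{\ln\epsilon}\epsilon .$$

Integrating from $1$ gives $\gamma g(y)+\ln y=a_N+O(\epsilon^{-1}\ln\epsilon)$. □

### A.4 Stability of the dynamics

We treat the tunings of Theorems 4 and 6 together. In both, Theorem 3 provides a fixed smooth function $\varphi$ with $\varphi'>0$, constants $a_N$, and $\delta=\delta_N\to0$, such that

$$\|\gamma G_\rho+\varphi(\rho/J)-a_N\|_\infty\le C_b\,\delta\quad\text{whenever }\|\ln\rho\|_{C^2}\le b. \tag{15}$$

For Theorem 4, $\varphi=\ln$ and $\delta=\epsilon^{-1}\ln^3N$. For Theorem 6, $nh^d=1/\epsilon_0$, so $g$ does not depend on $N$. There we take $\varphi=-\gamma g$, $a_N=0$ and $\delta=h^2\ln^2(1/h)$.

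Throughout this subsection $\|\ln\rho\|_{C^2}\le b$, and constants may depend on $b$. For probability measures $\mu$ and $\rho$, Eqs. (5) and (15) give

$$\mathcal E(\mu)-\mathcal E(\rho)=\gamma B(\mu|\rho)+\int\big(U+\varphi(\rho/J)\big)\,d(\mu-\rho)+O(\delta). \tag{16}$$

**Lemma 2.** $\|\nabla(\gamma G_\rho+\varphi(\rho/J))\|_\infty^2\le C\Lambda\delta$.

*Proof.* Fix $\theta$ and a unit tangent vector there. Extend it to a field $u$ whose derivatives are bounded uniformly in these choices. Let $T_t$ be its flow, with Jacobian $j_t$ on $\Sigma$. Let $\psi$ and $\sigma$ be optimal in Eq. (13) at $\theta$. Transporting them gives a competitor at $T_t\theta$, so

$$G_\rho(T_t\theta)\le Q(t):=\|(T_t)_\#\sigma\|^2+\int_\Sigma\frac{\psi^2}{j_t\,(V\circ T_t)},$$

with equality at $t=0$. Hence $Q'(0)=u\cdot\nabla G_\rho(\theta)$. By Eq. (12) and the bounds on the first two derivatives of $\ln V$, we have $|Q''(t)|\le CQ(0)\le C\Lambda$ for $|t|\le1$.

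Apply Eq. (15) at $\theta$ and at $T_t\theta$, and expand $Q$ and $\varphi(\rho/J)$ in $t$. This gives

$$-C\delta\le t\,u\cdot\nabla\big(\gamma G_\rho+\varphi(\rho/J)\big)(\theta)+C\Lambda t^2 .$$

Now take $t=\pm\sqrt{\delta/\Lambda}$. □

**Lemma 3.** *For probability measures $\mu$ and $\rho$, we have $W_1(\mu,\rho)^2\le C\,(B(\mu|\rho)+\delta)$.*

*Proof.* Let $f$ be $1$-Lipschitz and vanish at some point. For $\tau\in(0,1]$, mollification gives $f_\tau$ with $\|f-f_\tau\|_\infty\le C\tau$ and $\|\tau f_\tau\|_{C^2}\le C$. For $\tau$ below a constant $\tau_0$, define $\rho'$ by

$$\varphi(\rho'/J)=\varphi(\rho/J)+\tau f_\tau .$$

Then $\|\ln\rho'\|_{C^2}\le C$ and $\|\rho'-\rho\|_\infty\le C\tau$. Eq. (5) gives the identity

$$B(\mu|\rho)=B(\mu|\rho')+B(\rho'|\rho)+\int(G_\rho-G_{\rho'})\,d(\mu-\rho').$$

The first two terms on the right are nonnegative, and $\gamma(G_\rho-G_{\rho'})=\tau f_\tau+O(\delta)$ by Eq. (15). Therefore

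$$\tau\int f\,d(\mu-\rho)\le\gamma B(\mu|\rho)+C(\tau^2+\delta).$$

Take $\tau=\sqrt{B(\mu|\rho)+\delta}$ if this is at most $\tau_0$, and use Kantorovich duality. Otherwise the claim holds because $\Theta$ is bounded. □

**Lemma 4.** *If $\mu$ is the empirical distribution of $N$ independent samples from $\rho$, then $\mathbb EB(\mu|\rho)\le C\Lambda^2\ln(1/h_+)/\epsilon$.*

*Proof.* Since $I+X\succeq M^{-1}$, every eigenvalue $x$ of $X$ satisfies $1+x\ge(1+n\Lambda)^{-1}$. Treating $x\ge-1/2$ and $x<-1/2$ separately gives

$$x-\ln(1+x)\le\big(1+4\ln(1+n\Lambda)\big)x^2 .$$

By independence, $\mathbb E\operatorname{tr}X^2\le\mathbb E\|C_\mu-C_\rho\|_{\mathrm{HS}}^2\le n^2\Lambda^2/N$. Insert these bounds in Eq. (5), and use $n/N=1/\epsilon$ and $n\Lambda\le h_+^{-2d-4}$. □

**Lemma 5.** *Let $\rho_t$ be a smooth solution of $\partial_t\rho+\operatorname{div}(\rho u)=0$ with $u=-\nabla(U+\varphi(\rho/J))$, and assume $\|\ln\rho_t\|_{C^2}\le b$. Along the particle flow,*

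$$\frac d{dt}B(\mu_t|\rho_t)\le C\|u_t\|_{C^r}\,B(\mu_t|\rho_t)+C\Lambda\delta .$$

*Proof.* Let $\Gamma(\theta,\theta')=\langle k_\theta,M^{-1}k_{\theta'}\rangle$. The derivative of $G_\rho$ in the direction $\mu-\rho$ is

$$\dot G=-n\int\Gamma(\cdot,\theta')^2\,d(\mu-\rho)(\theta').$$

Since $\Gamma$ is symmetric,

$$\int\partial_tG_{\rho}\,d(\mu-\rho)=\int\dot G\,\partial_t\rho=\int u\cdot\nabla\dot G\,d\rho .$$

When we differentiate Eq. (5), the two terms $\pm\int G_\rho\,\partial_t\rho$ cancel. For arbitrary particle velocities $v$, this leaves

$$\frac{dB}{dt}=-\int v\cdot\nabla(G_\mu-G_\rho)\,d\mu+\int u\cdot\nabla\dot G\,d\rho .$$

The definition of $P_u(\mu|\rho)$ gives

$$P_u(\mu|\rho)=-\int u\cdot\nabla(G_\mu-G_\rho)\,d\mu+\int u\cdot\nabla\dot G\,d\rho .$$

Subtracting,

$$\frac{dB}{dt}=-\int(v-u)\cdot\nabla(G_\mu-G_\rho)\,d\mu+P_u(\mu|\rho). \tag{17}$$

For the flow, $v-u=\gamma\nabla(G_\mu-G_\rho)+E$, where $E=\nabla(\gamma G_\rho+\varphi(\rho/J))$. Completing the square bounds the first term of Eq. (17) by $\|E\|_\infty^2/(4\gamma)$. Now apply Lemma 2 and Theorem 2. □

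### A.5 Proof of Theorem 4

The objective is $C^2$ on the compact manifold $\Theta^N$, so the flow exists for all time.

The ratio $\rho_t/q$ evolves under the operator $\Delta+\nabla\ln q\cdot\nabla$. This operator is elliptic and self-adjoint in $L^2(q)$, and it has a spectral gap because $\Theta$ is compact and connected. By the maximum principle, $\rho_t/q$ stays between its initial minimum and maximum. By the spectral theorem, elliptic regularity and Sobolev embedding, there is $c_3>0$ such that

$$\|\ln(\rho_t/q)\|_{C^{r+1}}\le Ce^{-c_3t}.$$

In particular, $u_t=-\nabla\ln(\rho_t/q)$ satisfies $\int_0^\infty\|u_t\|_{C^r}\,dt<\infty$.

Choose $C_1$ so that $\|\ln(\rho_t/q)\|_\infty\le\delta$ for $t\ge t_*=C_1\ln N$. Lemma 5 and Grönwall's inequality give

$$\sup_{t\le t_*}B(\mu_t|\rho_t)\le CY,\qquad Y:=B(\mu_0|\rho_0)+\epsilon^{-1}\ln^5N .$$

By Lemma 4, $\mathbb EY\le C\epsilon^{-1}\ln^5N$.

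For $\rho\in\{q,\rho_{t_*}\}$, the function $U+\ln(\rho/J)$ is constant up to $O(\delta)$. For every probability measure $\mu$, Eq. (16) then reads

$$\mathcal E(\mu)-\mathcal E(\rho)=\gamma B(\mu|\rho)+O(\delta).$$

Taking $\mu=q$ and $\rho=\rho_{t_*}$ shows that $\mathcal E(\rho_{t_*})\le\mathcal E(q)+C\delta$. Since $\mathcal E(\mu_t)$ is nonincreasing, for $t\ge t_*$ we get

$$\gamma B(\mu_t|q)\le\mathcal E(\mu_{t_*})-\mathcal E(\rho_{t_*})+C\delta\le\gamma B(\mu_{t_*}|\rho_{t_*})+C\delta\le CY .$$

Eqs. (9) and (10) now follow from Lemma 3 and the bound $W_1(\rho_t,q)\le C\delta$ for $t\ge t_*$.

For gradient descent, interpolate each step along its geodesic. The first two derivatives of the kernel are bounded by powers of $N$, and $\|(K+\epsilon I)^{-1}\|\le1$. Hence $\nabla G_\mu$, $\nabla G_\rho$, and the gradient and Hessian of $N\mathcal E$ on $\Theta^N$ are all bounded by a fixed power of $N$. The interpolated velocity therefore differs from Eq. (2) by at most $\eta N^C$.

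For $C_2$ large, this adds at most $1/N$ to the right-hand side of Eq. (17). Also, $\mathcal E$ is nonincreasing along each step, because $\eta$ is below the reciprocal of the Hessian bound. The proof then applies unchanged. □

### A.6 Proof of Theorem 5

Let $\rho$ be a probability density with $\|\ln\rho\|_{C^2}\le b$. Integrating Eq. (15) along the segment from $\pi$ to $\rho$ gives

$$\gamma\big[S(\rho)-S(\pi)\big]=\int\rho\ln\frac\rho J-\int\pi\ln\frac\pi J+O(\delta).$$

Eqs. (5) and (15) also give

$$\gamma\big[S(\mu)-S(\rho)\big]=\gamma B(\mu|\rho)+\int\ln\frac\rho J\,d(\mu-\rho)+O(\delta).$$

Adding the two, we obtain, uniformly over probability measures $\mu$,

$$\mathrm{KL}_N(\mu)=\gamma B(\mu|\rho)+\int\ln\frac\rho\pi\,d\mu+O(\delta). \tag{18}$$

This identity is deterministic, so $\Phi$ may depend on the data.

(a) Take $\rho\propto\pi e^f$ with $f=cD(L-\hat L)$. Since $B\ge0$,

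$$\mathbb E_\mu f\le\mathrm{KL}_N(\mu)+\ln\mathbb E_\pi e^f+C\delta .$$

By Markov's inequality, $\ln\mathbb E_\pi e^f\le\Psi+\ln\xi^{-1}$ with probability at least $1-\xi$. Jensen's inequality gives $\mathrm{CE}(\mu)\le\mathbb E_\mu L$, and Eq. (11) follows.

(b) Take $\rho=q\propto\pi e^{-cD\hat L}$. Then Eq. (18) becomes

$$cD\,\mathbb E_\mu\hat L+\mathrm{KL}_N(\mu)=-\ln\mathbb E_\pi e^{-cD\hat L}+\gamma B(\mu|q)+O(\delta).$$

The first term on the right equals $\min_{q'}\{cD\,\mathbb E_{q'}\hat L+\mathrm{KL}(q',\pi)\}$. Now apply Eq. (10). □

### A.7 Proof of Theorem 6

Here $\varphi=-\gamma g$ is bounded and real analytic on $(0,\infty)$, with $\varphi'>0$. The equation

$$\partial_t\rho=\operatorname{div}\big(\rho\,\nabla(U+\varphi(\rho/J))\big),\qquad\rho_0=q,$$

is quasilinear and strictly parabolic near its smooth positive initial value. It therefore has a smooth positive solution on some interval $[0,t_0]$ [27, Chapter 15].

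Its initial velocity $u_0$ is not identically zero. Otherwise, since $q/J\propto e^{-U}$ is nonconstant, $\varphi(y)-\ln y$ would be constant on an interval. By analyticity it would be constant on $(0,\infty)$, contradicting the boundedness of $\varphi$.

By Eq. (15),

$$\mathcal E(\rho_{t_0})-\mathcal E(q)=\int_0^{t_0}\!\!\int(U-\gamma G_{\rho_t})\,\partial_t\rho_t\,dt\ \longrightarrow\ -\int_0^{t_0}\!\!\int|u_t|^2\rho_t\,dt=:-c_4<0 .$$

Lemmas 4 and 5 show that $B(\mu_{t_0}|\rho_{t_0})\to0$ in probability. By Lemma 3, so does $W_1(\mu_{t_0},\rho_{t_0})$. Eq. (16) then gives $\mathcal E(\mu_{t_0})-\mathcal E(q)\to-c_4$ in probability.

On the other hand, for all $t\ge t_0$, monotonicity and Eq. (16) with $\rho=q$ give

$$\mathcal E(\mu_{t_0})-\mathcal E(q)\ge\mathcal E(\mu_t)-\mathcal E(q)\ge-C\,W_1(\mu_t,q)-C\delta .$$

The claim follows with $c_0=c_4/(2C)$. □

## References

[1] F. Futami, T. Iwata, N. Ueda, I. Sato, M. Sugiyama. Loss function based second-order Jensen inequality and its application to particle variational inference. arXiv:2106.05010, 2021.

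[2] Q. Liu, D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. NeurIPS, 2016.

[3] C. Liu, J. Zhuo, P. Cheng, R. Zhang, J. Zhu, L. Carin. Understanding and accelerating particle-based variational inference. ICML, 2019.

[4] Z. Wang, T. Ren, J. Zhu, B. Zhang. Function space particle optimization for Bayesian neural networks. ICLR, 2019.

[5] J. Zou, R. Adams. Priors for diversity in generative latent variable models. NeurIPS, 2012.

[6] P. Germain, F. Bach, A. Lacoste, S. Lacoste-Julien. PAC-Bayesian theory meets Bayesian inference. NeurIPS, 2016.

[7] A. Masegosa. Learning under model misspecification: applications to variational and ensemble methods. NeurIPS, 2020.

[8] J. Shi, L. Mackey. A finite-particle convergence rate for Stein variational gradient descent. NeurIPS, 2023.

[9] S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. ICLR, 2025.

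[10] Y. He, K. Balasubramanian, S. Banerjee, P. Ghosal. Finite-particle rates for regularized Stein variational gradient descent. arXiv:2602.05172, 2026.

[11] K. Balasubramanian, S. Banerjee, A. Korba. Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149, 2026.

[12] J. A. Carrillo, K. Craig, F. Patacchini. A blob method for diffusion. Calc. Var. Partial Differential Equations 58, 2019.

[13] K. Craig, M. Jacobs, O. Turanova. Nonlocal approximation of slow and fast diffusion. arXiv preprint, 2023.

[14] J. A. Carrillo, A. Esposito, J. Skrzeczkowski, J. S.-H. Wu. Nonlocal particle approximation for linear and fast diffusion equations. arXiv preprint, 2024.

[15] F. D'Angelo, V. Fortuin. Repulsive deep ensembles are Bayesian. NeurIPS, 2021.

[16] V. Wild, S. Ghalebikesabi, D. Sejdinovic, J. Knoblauch. A rigorous link between deep ensembles and (variational) Bayesian methods. NeurIPS, 2023.

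[17] R. Berman, S. Boucksom, D. Witt Nyström. Fekete points and convergence towards equilibrium measures on complex manifolds. Acta Math. 207, 2011.

[18] T. Karvonen, S. Särkkä, K. Tanaka. Kernel-based interpolation at approximate Fekete points. arXiv:1912.07316, 2019.

[19] D. Hardin, E. Saff, O. Vlasiuk. Asymptotic properties of short-range interaction functionals. arXiv:2010.11937, 2020.

[20] K. Oelschläger. Large systems of interacting particles and the porous medium equation. J. Differential Equations 88, 1990.

[21] S. Serfaty. Mean field limit for Coulomb-type flows. Duke Math. J. 169, 2020.

[22] J. Giesselmann, C. Lattanzio, A. Tzavaras. Relative energy for the Korteweg theory and related Hamiltonian flows in gas dynamics. Arch. Ration. Mech. Anal. 223, 2017.

[23] Q.-H. Nguyen, M. Rosenzweig, S. Serfaty. Mean-field limits of Riesz-type singular flows. Ars Inveniendi Analytica, 2022.

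[24] E. Pauwels, F. Bach, J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. NeurIPS, 2018.

[25] J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm. Math. Phys. 34, 1973.

[26] F. Bach. Information theory with kernel methods. IEEE Trans. Inform. Theory 69, 2023.

[27] M. Taylor. *Partial Differential Equations III: Nonlinear Equations.* Springer, 2nd edition, 2011.
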